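# Simultaneous Constrained $L_p$ Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one interpolant with nonnegative $k$-th derivative can nearly minimize the $L_p$ norm of that derivative for every $p$ at once. For $k=2$ and arbitrary points this is possible within a factor $16$. For $k\ge3$ and $n$ points of bounded local mesh ratio it is possible within a factor of order $n^{(1-1/p)/2}$, and this order cannot be improved even for equally spaced points.

## 1. Introduction

Let $n>k\ge2$ and $0=t_1<\dots<t_n=1$, and let $h\in L_1^k[0,1]$ be $k$-convex, that is, $h^{(k)}\ge0$. Let $N_1,\dots,N_{n-k}$ be the normalized B-splines of order $k$ for these knots, and let $S$ be their span. For $\phi\in S$ put $\langle\phi\rangle=\int\phi h^{(k)}$. The $k$-th derivatives of the $k$-convex interpolants to $h$ at the $t_i$ form the set
$$K=\Big\{g\in L_1[0,1]:\ g\ge0,\ \int g\phi=\langle\phi\rangle\ \text{ for all }\phi\in S\Big\}.$$
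We write $e_p=\inf\{\|g\|_p:g\in K\}$ and $1/p+1/q=1$.

Micchelli, Smith, Swetits, and Ward [9] proved that for $1<p<\infty$ and $h\in L_p^k$ the best $k$-convex interpolant $s_p$ satisfies
$$s_p^{(k)}=(\phi)_+^{q-1}\chi_\Gamma,\qquad \phi\in S, \tag{1.1}$$
where $\Gamma$ is an explicit set determined by the vanishing divided differences. This gives one interpolant for each $p$. Does the choice of $p$ matter, or is some $k$-convex interpolant nearly best for all $p$?

The answer depends on $k$. In Section 2 we show that for $k=2$ and arbitrary knots there is an $f\in K$ with $\|f\|_p\le16e_p$ for all $p$. In Sections 3 and 4 we take $k\ge3$ and assume that the knot intervals $I_i=[t_i,t_{i+1}]$ satisfy
$$R^{-1}\le |I_{i+1}|/|I_i|\le R. \tag{1.2}$$
We then obtain a single $f\in K$ such that
$$\|f\|_p\le C(k,R)\,n^{1/(2q)}\,e_p\qquad\text{for all }1\le p\le\infty. \tag{1.3}$$
Both results follow from majorization inequalities, so they have versions for all rearrangement invariant norms.

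In Section 5 we show that (1.3) is sharp. Take $k\ge3$, equally spaced knots, $L=\lfloor(n-k-1)/2\rfloor\ge2$, any $L$ distinct exponents $p_i\in(1,\infty]$, and any $\delta>0$. There are data for which
$$\sum_{i=1}^L\Big(\frac{e_{p_i}}{\|f\|_{p_i}}\Big)^{2q_i}\le1+\delta\qquad\text{for every }f\in K. \tag{1.4}$$
It also follows that none of the interpolants (1.1) can serve in (1.3). Even with the knots fixed, $s_p$ can be arbitrarily far from best in any other $L_r$, $r>1$.

Let us place these results among earlier ones. Without the sign constraint, de Boor's local interpolants [2] are nearly best for all $p$, with a constant depending only on $k$. Shadrin's theorem [13] gives the same property to the best interpolant for $p=2$. The losses in (1.4) are therefore caused by the constraint. Simultaneous minimization by means of majorization is familiar from taut strings (Kruglyak and Setterqvist [6]) and, in approximate form, from resource allocation (Goel and Meyerson [4]). We borrow that point of view. Other problems with several error criteria are treated by Micchelli and Pinkus [8].

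Our main tool is the maximal mass function of classical moment theory [5]. Moment theory for splines was developed by Micchelli and Pinkus [7], and bounds on the values of $k$-convex interpolants were given by Pinkus and Wulbert [10]. We know of no earlier estimate of the type (1.3) or (1.4).

A finite dimensional model, which is not used in the proofs, suggests the exponent. Suppose that the data force each $g\in K$ to consist of $L$ spikes of given masses, with widths subject to
$$\sum_{i=1}^L (w_i/\ell_i)^2\le1.$$
A norm dominated by the $i$-th spike calls for $w_i\approx\ell_i$. But every admissible choice has $w_i\le\ell_i/\sqrt L$ for some $i$, and this multiplies the $L_p$ norm of that spike by at least $L^{1/(2q)}$. We shall show that this situation occurs, and that under (1.2) nothing worse does.

## 2. Majorization and Convex Interpolation

Let $g^*$ be the decreasing rearrangement of $g$, extended by zero beyond $1$. For $t\ge0$ and an interval $J$, set
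$$\kappa(t)=\inf_{g\in K}\int_0^tg^*,\qquad U(J)=\inf_{g\in K}\int_Jg.$$
The function $\kappa$ is nondecreasing and concave, and $\kappa(0+)=0$. In particular, $\kappa(at)\le a\kappa(t)$ for $a\ge1$. If intervals $J_i$ cover no point more than $r$ times, then
$$\sum_iU(J_i)\le r\,\kappa\Big(\Big|\bigcup_iJ_i\Big|\Big). \tag{2.1}$$
Standard facts about rearrangements and B-splines can be found in [1] and [3], respectively.

**Proposition 2.1.** *Let $B,\lambda\ge1$, and suppose that*
$$\langle\phi\rangle\le B\int_0^\infty\kappa\big(\lambda|\{\phi>u\}|\big)\,du\qquad\text{for all }\phi\in S. \tag{2.2}$$
*Then there is an $f\in K$ such that*
$$\int_0^tf^*\le B\int_0^{\lambda t}g^*\qquad\text{for all }g\in K,\ t>0. \tag{2.3}$$
*This $f$ satisfies $\|f\|_p\le B\lambda^{1/q}e_p$ for $1\le p\le\infty$.*

**Proof.** Let $\mathcal F$ be the set of nonnegative $f\in L_1[0,1]$ with $\int_Xf\le B\kappa(\lambda|X|)$ for every measurable $X$. It is closed, convex, and uniformly integrable, hence weakly compact. Its image under $f\mapsto(\int fN_j)_j$ is therefore compact and convex. If $\mathcal F\cap K$ is empty, separation gives a $\phi\in S$ with
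$$\langle\phi\rangle>\sup_{f\in\mathcal F}\int\phi f.$$

Write $B\kappa(\lambda t)=\int_0^tF$ with $F$ nonnegative and nonincreasing. By Ryff's theorem, $\phi_+=(\phi_+)^*\circ\omega$ for some measure preserving map $\omega$ of $[0,1]$. Then $f=(F\circ\omega)\chi_{\{\phi>0\}}$ belongs to $\mathcal F$, and $\int\phi f=\int(\phi_+)^*F$ is the right side of (2.2). This contradiction proves (2.3).

The right side of (2.3) equals $\int_0^tB\lambda g^*(\lambda s)\,ds$. The Hardy–Littlewood–Pólya inequality now gives $\|f\|_p\le B\lambda^{1/q}\|g\|_p$. ■

**Theorem 2.2.** *Let $k=2$ and let the knots be arbitrary. There is an $f\in K$ satisfying (2.3) with $B=16$ and $\lambda=1$. In particular, $\|f\|_p\le16e_p$ for $1\le p\le\infty$.*

**Proof.** Let $\phi\in S$ and $c_i=\phi(t_i)$. For each $i$ with $c_i>0$, let $\psi_i\in S$ take the value $c_i$ at $t_i$, the values $\frac12\min(c_{i\pm1},0)$ at $t_{i\pm1}$, and the value $0$ at the other knots. Then $\phi\le\sum\psi_i$. With $J_i=\{\psi_i>0\}$, it follows that
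$$\langle\phi\rangle\le\sum_{c_i>0} c_iU(J_i)=\int_0^\infty\sum_{c_i>u}U(J_i)\,du.$$

Put $\beta=(c_{i+1})_-$. The set $J_i$ occupies the fraction $c_i/(c_i+\beta/2)$ of $I_i$. The set $\{\phi>c_i/2\}$ occupies at least the fraction $c_i/(2c_i+2\beta)$, which is at least a quarter as large. The same comparison holds on $I_{i-1}$. Moreover, if $\phi>u$ at both ends of a knot interval, then $\phi>u$ throughout it. Hence
$$\Big|\bigcup_{c_i>u}J_i\Big|\le4|\{\phi>u/2\}|.$$
By (2.1),
$$\langle\phi\rangle\le2\int_0^\infty\kappa\big(4|\{\phi>u/2\}|\big)\,du\le16\int_0^\infty\kappa\big(|\{\phi>u\}|\big)\,du,$$
and Proposition 2.1 applies. ■

## 3. Maximal Masses

In this section and the next, $k\ge3$ and (1.2) holds. The letters $C$ and $c$ denote positive constants depending only on $k$ and $R$.

Let $\mathcal M$ be the set of finite nonnegative measures $\mu$ on $[0,1]$ with $\int\phi\,d\mu=\langle\phi\rangle$ for all $\phi\in S$. The maximal mass at $y\in(0,1)$ is
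$$\rho(y)=\sup\{\mu(\{y\}):\mu\in\mathcal M\}.$$
Since $0\le N_j\le1$,
$$N_j(y)\rho(y)\le\langle N_j\rangle\le U(\operatorname{supp}N_j). \tag{3.1}$$
Thus $\rho$ is finite, and $|\phi|\rho$ is bounded for each $\phi\in S$.

Given $\mu,\mu'\in\mathcal M$, a $k$-fold integral of $\mu-\mu'$ has vanishing $k$-th divided differences at the knots. After subtracting a polynomial we obtain a function $E\in C^{k-2}(\mathbb R)$ with
$$E^{(k)}=\mu-\mu',\qquad E(t_i)=0,\quad i=1,\dots,n. \tag{3.2}$$
We take $D=E^{(k-1)}$ to be right continuous.

**Proposition 3.1.** *If $E$ is as in (3.2) and $y\in(0,1)$ lies in the knot interval $I$, then*
$$|D(y)|\le\rho(y),\qquad |E(y)|\le C|I|^{k-1}\rho(y). \tag{3.3}$$

The first estimate is a form of the Chebyshev–Markov–Stieltjes inequality; compare [5, Chapter III]. We give a direct proof, since the B-splines are only a weak Chebyshev system and the same argument yields the second estimate. It uses two known facts.

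- *Richter's theorem* [11]. Given a finite nonnegative measure and $r$ integrable functions, there is a nonnegative measure with at most $r$ atoms, and no other mass, that gives these functions the same integrals.
- *Conformal decomposition* [12]. Each vector $v$ in a subspace of $\mathbb R^N$ is a sum of nonzero vectors $v^{(i)}$ of that subspace that have minimal support and satisfy $|v|=\sum|v^{(i)}|$ coordinatewise.

**Proof.** Put $t_0=-|I_1|$ and $t_{n+1}=1+|I_{n-1}|$. Call a finite signed measure $\nu$ on $[t_0,t_{n+1}]$ *null* if it annihilates the polynomials of degree less than $k$ and the functions $(t_i-\cdot)_+^{k-1}$, $1\le i\le n$. Equivalently, $\nu=E^{(k)}$, where $E$ has compact support and vanishes at $t_1,\dots,t_n$. Null measures annihilate $S$. We claim that for every null measure and every $\psi\in S$,
$$|\psi(y)D(y)|\le\tfrac12\int|\psi|\,d|\nu|,\qquad |\psi(y)E(y)|\le C|I|^{k-1}\int|\psi|\,d|\nu|. \tag{3.4}$$

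We first deduce (3.3) from the claim. Multiply the function in (3.2) by a smooth cutoff supported in $(t_0,t_{n+1})$ and equal to $1$ near $[0,1]$. This gives a null measure that agrees with $\mu-\mu'$ on $[0,1]$. By (3.4) and the Hahn–Banach theorem, there is a function $\theta$ with $|\theta|\le1$ and
$$2|D(y)|\psi(y)=\int\psi\theta\,d(\mu+\mu'),\qquad\psi\in S.$$
Then $\frac12(1-\theta)(\mu+\mu')+|D(y)|\delta_y$ belongs to $\mathcal M$, so $|D(y)|\le\rho(y)$. The second estimate follows in the same way.

We turn to (3.4). For fixed $\psi$ and $y$, only finitely many integrals against $\nu_+$ and $\nu_-$ are involved. By Richter's theorem we may assume that $\nu$ has finite support. By conformal decomposition we may further assume that its support $z_0<\dots<z_N$ is minimal among supports of nonzero null measures. Then
$$E=\sum_{i=0}^{N-k}a_iB_i,$$
where the $B_i$ are the normalized B-splines of order $k$ with knots $z_j$. Minimality implies that the null measures on this support are the multiples of $\nu$. It also implies that $E$ vanishes identically on no $[z_j,z_{j+1}]$, since otherwise the restriction of $\nu$ to $\{z_0,\dots,z_j\}$ would be null.

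Let $r$ be the number of the points $t_1,\dots,t_n$ in $(z_0,z_N)$. A dimension count gives $r\ge N-k$. Rolle's theorem gives the following.

> $(*)$ Let $\tilde E$ be a spline of order $k$ with simple knots and support $[z_0,z_N]$ that vanishes at $t_1,\dots,t_n$. Then $\tilde E'$ has at least $r+1$ sign changes. Each further differentiation, up to order $k-1$, adds at least one. Hence $\tilde E^{(k-1)}$ has at least $r+k-1\ge N-1$ sign changes.

Since $D$ has only $N$ steps on $(z_0,z_N)$, we conclude that $r=N-k$ and that these steps alternate strictly in sign. Also, $E$ changes sign at each of the $r$ knots, for otherwise $E'$ would have an additional sign change. By the variation diminishing property of B-splines, $a_0,\dots,a_r$ alternate strictly in sign.

By right continuity of $D$ and continuity of $E$ and $\psi$, it suffices to consider $y$ in some $(z_j,z_{j+1})$. Adjoining $y$ to the support raises the dimension count by one, so there is a null measure $\tilde\nu=\tilde E^{(k)}$ on the enlarged set with an atom at $y$. Write $\tilde E^{(k-1)}=\omega D$, where $\omega$ is a step function. After scaling and adding a multiple of $E$, we have $\omega=0$ on $(z_j,y)$ and $\omega=1$ on $(y,z_{j+1})$.

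Let $\alpha\notin[0,1]$ be a number that is not a value of $\omega$. By $(*)$ applied to $\tilde E-\alpha E$, the function $(\omega-\alpha)D$ has at least $N-1$ sign changes. None occurs at $y$, so one occurs at each of $z_1,\dots,z_{N-1}$. The same is true of $D$, and hence $\omega-\alpha$ has constant sign. It follows that $0\le\omega\le1$. Because $D$ alternates, this means that
$$\tilde\nu=D(y)\delta_y+\theta\nu,\qquad0\le\theta\le1.$$
Both $\nu$ and $\tilde\nu$ annihilate $\psi$. Therefore $\psi(y)D(y)=\int\psi(\frac12-\theta)\,d\nu$, which proves the first part of (3.4).

The differentiation formula for B-splines gives, by induction on the order,
$$(-1)^{j-i}B_i^{(k-1)}(y)\ge(z_{i+k}-z_i)^{1-k}\qquad\text{whenever }B_i(y)>0.$$
Each polynomial piece of $E$ has fewer than $k$ zeros. Thus $[z_i,z_{i+k}]$ contains fewer than $k^2$ of the points $t_1,\dots,t_n$, and (1.2) gives $z_{i+k}-z_i\le C|I|$ whenever $B_i(y)>0$. Since the $a_i$ alternate, there is no cancellation in $D(y)=\sum a_iB_i^{(k-1)}(y)$. Consequently
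$$|E(y)|\le\sum_{B_i(y)>0}|a_i|\le C|I|^{k-1}|D(y)|,$$
and the second part of (3.4) follows from the first. ■

We record one consequence. Let $J\subset(0,1)$ be an interval containing $y_-<y<y_+$. If $\mu'$ has density $g\in K$, then $D(y_+)-D(y_-)\ge\mu(\{y\})-\int_Jg$. Hence
$$\rho(y)\le\rho(y_-)+\rho(y_+)+U(J). \tag{3.5}$$

## 4. Interpolation of Higher Order

Fix $\phi\in S$. For a knot interval $I=I_i$, let $\tilde I$ be the union of the $I_j$ with $|j-i|\le k$, and put
$$P(I)=\sup\{\phi_+(y)\rho(y):y\in I\cap(0,1)\}.$$
Apply Richter's theorem to the restriction of $\mu\in\mathcal M$ to $I$, preserving the integrals of $\phi_+$ and of the polynomials of degree less than $k$. The modified measure still belongs to $\mathcal M$, so
$$\int_I\phi_+\,d\mu\le(k+1)P(I). \tag{4.1}$$

For a knot $\tau\in(0,1)$, put
$$\Phi(\tau)=|\phi(\tau)|\rho(\tau)+\sum_{l=1}^{k-2}|\phi^{(l)}(\tau)|\sup_E|E^{(k-1-l)}(\tau)|,$$
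where $E$ ranges over the functions (3.2). Then
$$\Big|\int_{(\tau,1]}\phi\,d(\mu-\mu')\Big|\le\Phi(\tau),\qquad\mu,\mu'\in\mathcal M. \tag{4.2}$$
Indeed, integrate by parts $k-1$ times and use (3.3). The boundary terms at $1$ vanish. So does the remaining integral $\int_\tau^1\phi^{(k-1)}E'$, because $\phi^{(k-1)}$ is constant between consecutive knots and $E$ vanishes at the knots.

The next proposition says that a positive part of $\phi$ either lies near mass that every $g\in K$ must have, or is outweighed by a negative part. Set $A=5(k+1)$.

**Proposition 4.1.** *There is a $\delta=\delta(k,R)\in(0,1/8]$ such that, with $\lambda=\delta^{1-k}\sqrt n$, every knot interval $I$ with $P(I)>0$ has one of the following properties.*

(a) *There are $b>0$ and an interval $J\subset\tilde I$ with*
$$P(I)\le CbU(J),\qquad|J|\le C\lambda\,|\{\phi>b/2\}\cap\tilde I|.$$

(b) *There is a $y\in(0,1)$ with $\phi_-(y)\rho(y)\ge AnP(I)$.*

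(c) *There are an endpoint $\tau\in(0,1)$ of $I$ and a point $y$, interior to one of the two knot intervals meeting at $\tau$, with*
$$\phi_-(y)\rho(y)\ge A\big(P(I)+\Phi(\tau)\big).$$

**Proof.** In this proof $C$ and $c$ do not depend on $\delta$, which is taken as small as the argument requires. We use the Remez and Markov inequalities in the following form. If $\pi$ is a polynomial of degree less than $k$, $Q$ is an interval, and $Q'\subset Q$ has $|Q'|\ge|Q|/2$, then
$$|\pi^{(l)}(t)|\le C|Q|^{-l}\Big(1+\frac{\operatorname{dist}(t,Q)}{|Q|}\Big)^{k-1}\sup_{Q'}|\pi|. \tag{4.3}$$

*Step 1: cases giving (a).* If $I=I_1$, then $\phi=\alpha N_1$ on $I$ with $\alpha>0$, and $N_1\ge c$ on the right half of $I$. By (3.1), property (a) holds with $b=c\alpha$ and $J=\operatorname{supp}N_1$. The last interval is treated likewise.

For any other $I$, measure lengths in units of $|I|$ and put $r=1/(2R)$. Choose $x\in I$ such that $b=\phi(x)$ and $m=\rho(x)$ satisfy $bm\ge P(I)/2$. Define
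$$w=|\{\phi>b/2\}\cap[x-r,x+r]|>0,\qquad\ell=\lambda w.$$
Note that $w\le\delta^2\ell$.

Suppose that $\ell\ge r$. Since $k\ge3$, there is a $j\in\{1,\dots,n-k\}$ with $I\subset[t_{j+1},t_{j+k-1}]$. By (1.2) and compactness, $N_j\ge c$ on $I$. Then (3.1) gives (a) with $J=\operatorname{supp}N_j$.

Suppose that $\ell<r$, and let $J=[x-\ell,x+\ell]$. If $U(J)\ge m/2$, then again (a) holds.

From now on we assume that $\ell<r$, that $U(J)<m/2$, and that (b) fails. We shall prove (c). By (3.5) with $y=x$, we have $\rho\ge m/4$ on an entire half of $J$. By symmetry we may take this half to be $[x,x+\ell]$. The failure of (b) gives
$$\phi_-\rho\le2Anbm\quad\text{on }(0,1),\qquad\phi\ge-8Anb\quad\text{on }[x,x+\ell]. \tag{4.4}$$

*Step 2: there is a knot close to $x$.* On a side of $x$ where $\phi'(x)(t-x)\ge0$, there is a point $t$ with $|t-x|\le2w$ and $\phi(t)\le b/2$. Taylor's formula therefore yields
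$$\operatorname*{ess\,sup}_{|t-x|\le2w}|\phi''(t)|\ge\frac b{4w^2}=\frac{\delta^{2-2k}nb}{4\ell^2}. \tag{4.5}$$
On the other hand, $|\phi|\le8Anb$ on at least half of $[x,x+\delta\ell]$. If $[x-\delta\ell,x+\delta\ell]$ contained no knot, (4.3) would give $|\phi''|\le C\delta^{-2}nb/\ell^2$ there. For small $\delta$ this contradicts (4.5).

Hence some endpoint $\tau$ of $I$ satisfies $|\tau-x|\le\delta\ell$. Move the origin to $\tau$. Then
$$\phi(t)=\pi(t)-\gamma(-t)_+^{k-1},\qquad|t|\le2r,$$
with $\pi$ a polynomial. Put
$$Q=[\ell/4,\ell/2],\qquad Q'=\{t\in Q:\phi(t)\le b/2\},\qquad a=\max_{Q'}|\pi|.$$
We have $Q\subset[x,x+\ell]$ and $|Q'|\ge|Q|/2$. By (4.4) and (4.3),
$$a\le8Anb,\qquad|\pi^{(l)}(t)|\le Ca\ell^{-l}(1+|t|/\ell)^{k-1}. \tag{4.6}$$
Comparison with (4.5) now shows that $|\gamma|\ell^{k-1}\ge c\delta^{2-2k}nb$.

*Step 3: $\rho$ decays to the left of the knot.* Let $s=2\delta\ell$. For $s\le u\le r$ we have
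$$|\gamma|u^{k-1}\ge c\delta^{1-k}nb\,(u/s)^{k-1},\qquad|\pi(-u)|\le Cnb\,(u/s)^{k-1}.$$
For small $\delta$, therefore, $\phi(-u)$ has the sign of $-\gamma$ and has modulus at least $2Anb(u/s)^{k-1}$. If $\gamma$ were negative, $\phi$ would exceed $b/2$ on $[-\ell/2,-s]$, which is a subinterval of $J$ of length greater than $w$. Thus $\gamma>0$, and (4.4) gives
$$\rho(-u)\le m(s/u)^{k-1},\qquad s\le u\le r.$$

Let $m_*=\inf_Q\rho\ge m/4$. Inequality (3.5), with $y_-=-s$ and $y_+\in Q$, gives $\rho\le m+m_*+m/2\le7m_*$ on $(-s,0]$. Altogether,
$$\rho(-u)\le7m_*\min\{1,(s/u)^{k-1}\},\qquad0\le u\le r. \tag{4.7}$$

*Step 4: the estimate of $\Phi(\tau)$.* Let $E$ be any function as in (3.2). By (3.3) and (4.7), both $E$ and $E^{(k-1)}$ are bounded by $Cm_*s^{k-1}$ on $[-r,-r/2]$. The intermediate derivatives then obey a bound of the same form there. For $1\le l\le k-2$, Taylor's formula based at $-r$ gives
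$$|E^{(k-1-l)}(0)|\le Cm_*s^{k-1}+\int_0^ru^{l-1}\rho(-u)\,du\le Cm_*s^l.$$
Since $\phi^{(l)}(0)=\pi^{(l)}(0)$ for $l\le k-2$, it follows from (4.6) and (4.7) that
$$\Phi(\tau)\le Cm_*\big(|\pi(0)|+\delta a\big). \tag{4.8}$$

Because $\gamma>0$, we have $\pi(x)\ge\phi(x)=b$. There is also a $t\in[0,2w]$ with $\pi(t)=\phi(t)\le b/2\le\pi(x)/2$. As $|t-x|\le2\delta\ell$, the bound (4.6) on $\pi'$ yields
$$b\le\pi(x)\le C\delta a,\qquad|\pi(0)|\le C\delta a.$$
Together with (4.8) and $P(I)\le2bm\le8bm_*$, this gives
$$P(I)+\Phi(\tau)\le C\delta am_*.$$
For small $\delta$ we also have $b<a$. A point $y\in Q'$ with $|\pi(y)|=a$ must then satisfy $\phi(y)=-a$. Hence $\phi_-(y)\rho(y)\ge am_*$, and (c) holds once $\delta$ is small enough. ■

We can now prove the upper bound.

**Theorem 4.2.** *Let $k\ge3$ and let the knots satisfy (1.2). There is an $f\in K$ such that*
$$\int_0^tf^*\le C(k,R)\int_0^{\sqrt n\,t}g^*\qquad\text{for all }g\in K,\ t>0. \tag{4.9}$$
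*In particular, $\|f\|_p\le C(k,R)\,n^{1/(2q)}e_p$ for all $1\le p\le\infty$.*

**Proof.** Fix $\phi\in S$. Assign to each $I$ with $P(I)>0$ one of the types (a), (b), (c) that it possesses. Let $T$ be the set of knots $\tau_I$ supplied by the intervals of type (c). These knots cut $(0,1]$ into segments $\sigma$, each open on the left and closed on the right. Put
$$v_\sigma=\sup_{\sigma\cap(0,1)}\phi_-\rho,\qquad V=\sum_\sigma v_\sigma.$$

For $y\in\sigma\cap(0,1)$ and $\mu\in\mathcal M$, (4.1) and (4.2) give
$$\int_\sigma\phi h^{(k)}\le(k+1)\sum_{I\subset\bar\sigma}P(I)-\phi_-(y)\mu(\{y\})+\sum_{\tau\in T\cap\partial\sigma}\Phi(\tau).$$
We optimize over $y$ and $\mu$ separately in each segment and then add. The result is
$$\langle\phi\rangle\le(k+1)\sum_IP(I)+2\sum_{\tau\in T}\Phi(\tau)-V. \tag{4.10}$$

There are fewer than $n$ intervals of type (b), so the sum of their $P(I)$ is at most $V/A$. For an interval of type (c), the point $y$ lies in a segment having $\tau_I$ as an endpoint. Each segment arises in this way from at most four intervals. Thus
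$$\sum_{I\text{ of type (c)}}\big(P(I)+\Phi(\tau_I)\big)\le4V/A.$$
Since $A=5(k+1)$, the term $-V$ in (4.10) absorbs all these contributions. We are left with
$$\langle\phi\rangle\le C\sum_{I\text{ of type (a)}}b_IU(J_I)=C\int_0^\infty\sum_{b_I>u}U(J_I)\,du.$$

The sets $\tilde I$ have overlap bounded in terms of $k$. By (a) and (2.1), the last integrand is at most $C\kappa(C\lambda|\{\phi>u/2\}|)$. Since $\delta$ depends only on $k$ and $R$, concavity of $\kappa$ gives
$$\langle\phi\rangle\le C\int_0^\infty\kappa\big(\sqrt n\,|\{\phi>u\}|\big)\,du.$$
Proposition 2.1 completes the proof. ■

The right side of (4.9) is at most $C\sqrt n\int_0^tg^*$. Hence the same $f$ is within a factor $C\sqrt n$ of the infimum over $K$ of every rearrangement invariant function norm in the sense of [1]. For $k=2$, Theorem 2.2 gives the factor $16$ for all such norms.

## 5. Sharpness and Remarks

In this section $k\ge3$, $n\ge k+5$, and the knots are equally spaced. An affine change of variable does not affect the ratios $\|f\|_p/e_p$, so we take $t_i=i$. Set
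$$L=\lfloor(n-k-1)/2\rfloor,\qquad S_0=\operatorname{span}\{N_1,\dots,N_{2L+1}\},$$
and let $\tau_i=2i+1+\eta$ for $1\le i\le L$, where $\eta>0$ is small.

**Proposition 5.1.** *For small $\eta$, the map $\psi\mapsto(\psi(\tau_i),\psi'(\tau_i))_{i=1}^L$ takes $S_0$ onto $\mathbb R^{2L}$. Its kernel is spanned by a spline $Z$ that is positive on $(1,2L+1+k)$ except at the $\tau_i$. The numbers $c_i=Z''(\tau_i)$ are positive, and $c_{i+1}/c_i\to\infty$ as $\eta\to0$.*

**Proof.** Near $\tau_i$ the $N_j$ with $j>2i+1$ vanish, and $N_{2i+1}(x)=(x-2i-1)^{k-1}/(k-1)!$. The Wronskian of $N_{2i}$ and $N_{2i+1}$ at $\tau_i$ is thus asymptotic to a positive multiple of $\eta^{k-2}$. On the span of $N_2,\dots,N_{2L+1}$ the map is therefore block triangular and invertible. Let $Z=\sum a_jN_j$ be the element of the kernel with $a_1=1$.

Assume inductively that $a_{2i-1}>0$ and that $a_j=o(a_{2i-1})$ for $j<2i-1$, as $\eta\to0$. Put
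$$\alpha=a_{2i}/a_{2i-1},\qquad\xi=a_{2i+1}N_{2i+1}'(\tau_i)/a_{2i-1}.$$
The equations $Z(\tau_i)=Z'(\tau_i)=0$ become
$$N_{2i-1}+\alpha N_{2i}+\frac{\eta\,\xi}{k-1}=o(1),\qquad N_{2i-1}'+\alpha N_{2i}'+\xi=o(1),$$
with all functions evaluated at $\tau_i$. For $s=x-2i+1\in[1,2]$ we have
$$(k-1)!\,N_{2i-1}(x)=s^{k-1}-k(s-1)^{k-1},\qquad(k-1)!\,N_{2i}(x)=(s-1)^{k-1}.$$
The B-splines are continuously differentiable, so we may pass to the limit at $s=2$. We find that $\alpha$ is bounded and that $\xi\to2^{k-2}/(k-2)!$. Consequently
$$\frac{a_{2i+1}}{a_{2i-1}}\sim\Big(\frac2\eta\Big)^{k-2},\qquad c_i=a_{2i-1}\Big(\frac{(k-2)\xi}\eta+O(1)\Big).$$
This continues the induction and proves the assertions about the $c_i$.

Finally, suppose that $Z\le0$ at some point of $(1,2L+1+k)$ other than the $\tau_i$. For small $\epsilon>0$, the spline $Z-\epsilon\sum_{j\le2L+1}N_j$ would have two sign changes near each $\tau_i$ and at least one more. It has only $2L+1$ coefficients, so this contradicts the variation diminishing property. ■

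**Theorem 5.2.** *Let $k\ge3$ and $n\ge k+5$, and let the knots be equally spaced. Given $1<p_1<\dots<p_L\le\infty$ and $\delta>0$, there is a $k$-convex $h\in L_\infty^k$ such that*
$$\sum_{i=1}^L\Big(\frac{e_{p_i}}{\|f\|_{p_i}}\Big)^{2q_i}\le1+\delta\qquad\text{for every }f\in K.$$

**Proof.** Fix $\beta\in(0,1)$ with $(1+\beta)/(1-\beta)<1+\delta$.

*The data.* By Proposition 5.1 there are $X_i,Y_i\in S_0$ with
$$X_i(\tau_j)=Y_i'(\tau_j)=\delta_{ij},\qquad X_i'(\tau_j)=Y_i(\tau_j)=0.$$
Together with $Z$ they form a basis of $S_0$. The numbers $u_i=1/(2q_i+1)$ increase with $i$. Define
$$m_1=1,\qquad m_{j+1}=m_j\,(c_{j+1}/c_j)^{-(u_j+u_{j+1})/2}.$$
For $\epsilon>0$ prescribe
$$\langle X_i\rangle=m_i,\qquad\langle Y_i\rangle=0,\qquad\langle Z\rangle=\epsilon^2. \tag{5.1}$$
If $n-k=2L+2$, prescribe also $\langle N_{2L+2}\rangle=0$. We show below that for small $\epsilon$ these are the moments of a bounded nonnegative function, which we take as $h^{(k)}$.

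Put $\zeta_j(p)=m_j(m_jc_j)^{1/(2q)}$. Then $\zeta_j(p_i)=(m_jc_j^{u_i})^{1+1/(2q_i)}$. As $\eta\to0$, the ratio $\zeta_{j+1}(p_i)/\zeta_j(p_i)$ therefore tends to $\infty$ if $j<i$ and to $0$ if $j\ge i$. Thus
$$\zeta_j(p_i)/\zeta_i(p_i)\to0\qquad(j\ne i,\ \eta\to0). \tag{5.2}$$

Let $\Lambda_p$ be the infimum of $\|F\|_p$ over probability densities $F$ on $\mathbb R$ with $\int x^2F\le1$. Chebyshev's inequality shows that $\Lambda_p>0$. By truncation, translation, and dilation, the infimum is unchanged if $F$ is required to be bounded and compactly supported, with mean $0$ and variance $1$.

*An upper bound for $e_{p_i}$.* Take such an $F$ and positive numbers $\theta_j$ with sum $1$. Put $w_j=(2\theta_j/(m_jc_j))^{1/2}$. We look for an element of $K$ of the form
$$g(x)=\sum_{j=1}^L\frac{m_j'}{\epsilon\sigma w_j}\,F\Big(\frac{x-\tau_j-\epsilon s_j}{\epsilon\sigma w_j}\Big).$$
For small $\epsilon$ and bounded parameters, each summand is supported in one knot interval, and $g$ vanishes to the right of $2L+2$. The quantities
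$$\int X_jg,\qquad\epsilon^{-1}\int Y_jg,\qquad\epsilon^{-2}\int Zg$$
are then polynomials in $(\epsilon,m',s,\sigma)$. At $\epsilon=0$ they reduce to
$$m_j',\qquad m_j's_j,\qquad\tfrac12\sum_jm_j'c_j(s_j^2+\sigma^2w_j^2).$$
At $(m',s,\sigma)=(m,0,1)$ these take the values $m_j$, $0$, $1$, and their Jacobian is nonsingular. By the implicit function theorem, for small $\epsilon$ there is a $g$ satisfying (5.1), with $(m',s,\sigma)\to(m,0,1)$ as $\epsilon\to0$. Hence
$$e_p\le\|g\|_p\le(1+o(1))\,\|F\|_p\sum_j(2\epsilon^2\theta_j)^{-1/(2q)}\zeta_j(p).$$

For each $i$, choose $F$ nearly extremal for $\Lambda_{p_i}$ and choose the $\theta_j$ with $\theta_i$ close to $1$. Then use (5.2) to fix one small $\eta$ that serves for all $i$. For all small $\epsilon$ we obtain
$$e_{p_i}^{2q_i}\le(1+\beta)\,\frac{\big(\Lambda_{p_i}\zeta_i(p_i)\big)^{2q_i}}{2\epsilon^2},\qquad i=1,\dots,L. \tag{5.3}$$

*A lower bound for $\|f\|_{p_i}$.* Choose disjoint small neighborhoods $V_i$ of the $\tau_i$ on which
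$$Z(x)\ge\tfrac12(1-\beta)c_i(x-\tau_i)^2.$$
The function $X_i-\chi_{V_i}$ has a double zero at every $\tau_j$. It is a multiple of $Z$ on the first and on the last knot interval of the support of $Z$, and it vanishes outside that support. Its modulus is therefore bounded by a constant multiple of $Z$. Thus, uniformly for $f\in K$,
$$M_i:=\int_{V_i}f=m_i+O(\epsilon^2).$$

Put $\vartheta_i=\epsilon^{-2}\int_{V_i}Zf$, so that $\sum\vartheta_i\le1$. The second moment of the probability density $f\chi_{V_i}/M_i$ about $\tau_i$ is at most
$$\sigma_i^2=\frac{2\epsilon^2\vartheta_i}{(1-\beta)c_iM_i}.$$
By scaling, $\|f\|_p\ge\Lambda_pM_i\sigma_i^{-1/q}$. Consequently
$$\|f\|_{p_i}^{-2q_i}\le\frac{1+o(1)}{1-\beta}\cdot\frac{2\epsilon^2\vartheta_i}{\big(\Lambda_{p_i}\zeta_i(p_i)\big)^{2q_i}},$$
uniformly in $f$ as $\epsilon\to0$. Multiply by (5.3), sum over $i$, and take $\epsilon$ small. ■

**Corollary 5.3.** *Let $k\ge3$, and fix $n\ge k+5$ equally spaced knots.*

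(i) *Suppose that the numbers $B_p$ have the following property: for all data there is an $f\in K$ with $\|f\|_p\le B_pe_p$ for all $p\in(1,\infty]$. Then $B_p\ge L^{1/(2q)}$ for all but at most $L-1$ values of $p$.*

(ii) *If $1<p<\infty$, $1<r\le\infty$, and $r\ne p$, then $\|s_p^{(k)}\|_r/e_r$ is unbounded as $h$ ranges over the $k$-convex functions in $L_\infty^k$.*

**Proof.** If $B_{p_i}<L^{1/(2q_i)}$ for $L$ distinct exponents, then $\sum B_{p_i}^{-2q_i}>1$. This contradicts Theorem 5.2 for small $\delta$.

For (ii), include $p$ and $r$ among the exponents and take $f=s_p^{(k)}$. The term belonging to $p$ equals $1$, so the term belonging to $r$ is at most $\delta$. ■

Thus the order $n^{1/(2q)}$ in Theorem 4.2 cannot be lowered on any interval of exponents. Letting $p\to\infty$ in (i) shows that the order $\sqrt n$ for rearrangement invariant norms is also exact.

We leave two questions open for $k\ge3$. The first is whether the constant in Theorem 4.2 can be made independent of $R$; our proof uses (1.2) in Propositions 3.1 and 4.1. The second is whether $m$ prescribed norms can always be served within a factor $C\sqrt m$, independently of $n$. By Theorem 5.2, no smaller order in $m$ is possible.
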